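# A Polynomial Round Lower Bound for Variants of EM on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta and Schulman proved that two rounds of EM can learn a mixture of spherical Gaussians in $\mathbb{R}^n$ whose centers are a little more than $n^{1/4}$ apart. We show that, with their sample size and their number of center-estimates, separation $n^{1/4-\gamma}$ can require $\tilde\Omega(n^{2\gamma})$ rounds, whatever is computed between the steps. This follows from a lower bound on the number of matrix–vector products with the data needed to find a light cluster. Each of its resource limits is tight up to logarithmic factors.

## 1 Introduction

The two-round algorithm of Dasgupta and Schulman (2000) draws $l=O(w_{min}^{-1}\log k)$ initial centers from the data, runs a round of EM, prunes, and runs a second round. Here $k$ is the number of Gaussians and $w_{min}$ is the smallest mixing weight. Suppose the Gaussians have unit variance and are *$c$-separated*, meaning that their centers are at least $c\sqrt n$ apart. Given $m=\max(4l^2,2^{18}c^{-4})$ points, the algorithm recovers the centers to nearly optimal precision, provided that $c$ exceeds $n^{-1/4}$ by a logarithmic factor.

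There are reasons to suspect that this last condition is an artifact. For two Gaussians of equal weight, EM converges globally at constant separation (Daskalakis, Tzamos and Zampetakis, 2017). For $k$ Gaussians, a distance of order $\sqrt{\log k}$ is enough for local convergence (Kwon and Caramanis, 2020). With enough data, spectral projection removes the polynomial dependence on dimension (Vempala and Wang, 2004). One might therefore expect a better pruning rule, a spectral start, or a few more rounds to lower the exponent $1/4$.

We prove that at this sample size they cannot. An E step multiplies the data matrix by a few vectors on one side, and an M step does so on the other. We allow an algorithm to choose these vectors adaptively, to see the products exactly, and to perform unlimited computation in between. If the squared separation falls short of $\sqrt n$ by a factor $\rho$, every such algorithm with $O(k\log k)$ centers needs $\tilde\Omega(\rho)$ rounds. With fewer rounds, its probability of success is $\exp(-\tilde\Omega(\rho^2))$.

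Earlier negative results on EM concern particular update rules. Jin et al. (2016) trap randomly initialized EM at bad local maxima. Zhang et al. (2026) show that over-parameterized gradient EM with small steps can fail at distance $n^{1/2-\epsilon}$. Lederman et al. (2026) show that Lloyd's algorithm can freeze in high dimension. In each case, a change of algorithm remains a possible cure.

There is also evidence of a more general kind. For balanced mixtures in high dimension, Even, Giraud and Verzelen (2024) show that low-degree polynomials fail at squared separation below about $\min(\sqrt n,\sqrt{nk^2/m})$; see also Carpentier and Verzelen (2026). Our threshold has the same form, with $1/w_{min}$ in place of $k$. Low-degree polynomials, however, do not capture polynomially many adaptive rounds with arbitrary processing.

The closest work in method is that of Simchowitz, El Alaoui and Recht (2018), on the number of matrix–vector products needed for PCA. We borrow their Gaussian conditioning and their use of truncated likelihood ratios. Their signal is visible in the spectrum, and the question is how fast it can be amplified. Ours is sparse and lies below the spectral threshold, although the data determine it. Celentano, Montanari and Wu (2020) bound first-order methods below such thresholds, for a number of iterations that stays fixed as the dimension grows. Rashtchian et al. (2021) obtain matrix–vector bounds for planted cliques from communication complexity. We know of no earlier result that gives the round lower bound proved here.

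## 2 A light cluster in high dimension

Our basic example has just two Gaussians:

$$(1-w)\,N(0,I_n)+w\,N(\mu,I_n),\qquad \mu \text{ uniform in } \{-c,c\}^n .$$

It is $c$-separated. Draw $m$ points, let $S\subseteq[m]$ index those from the second, *light*, Gaussian, and let $1_S$ be its indicator vector. The matrix whose rows are the data points is

$$X=1_S\,\mu^T+Z,$$

where $Z$ has independent $N(0,1)$ entries. Write $\theta=(S,\mu)$, and put

$$\rho=\frac{1}{c^2\sqrt n}.$$

A rough calculation explains the role of $\rho$. The sum $v$ of $h\le c^{-2}$ light points has length about $\sqrt{hn}$, and its inner product with $\mu$ is about $hc^2n$. Along $v$, the two clusters are therefore about $\sqrt h/\rho$ apart. When $\rho\ll1$, a single light point gives a direction that separates the clusters, which is why seeding from the data works. When $\rho\gg1$, about $\rho^2$ light points must be gathered first. The sum of the whole data set is worth about $mw^2$ of them.

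## 3 Variants of EM

### 3.1 Probes

We give an algorithm two ways of looking at the data.

**E probe** Choose $v\in\mathbb{R}^n$ and receive $Xv$, the inner product of each data point with $v$.

**M probe** Choose $u\in\mathbb{R}^m$ and receive $X^Tu$, a weighted sum of the data points.

Each probe may be any measurable function of the earlier answers and of private randomness. Let $\mathcal V$ be the span of the E probes and $\mathcal U$ the span of the M probes, with orthogonal projections $P_{\mathcal V}$ and $P_{\mathcal U}$. We count each reported center as one more E probe, and the indicator of each reported cluster as one more M probe.

When the Gaussian-estimates share a spherical covariance, $\|x\|^2$ cancels from the fractional labels of a point $x$. An E step with $l$ centers then costs $l$ E probes, and updating the centers costs $l$ M probes. Reading a data point is also an M probe.

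Accordingly, a *$t$-round variant with $l$ centers* is any algorithm that makes at most $(t+1)l$ probes of each kind. This allows for $l$ seeds, $t$ rounds and $l$ reported centers. It includes the two-round algorithm, $k$-means, gradient EM, annealing, and rules for pruning, splitting or merging the center-estimates. Rounds may also be spent on random projection or Lanczos iteration.

We further allow $b$ bits of *advice*, which may depend arbitrarily on the data and on the algorithm's randomness. Advice can supply $\sum_x\|x\|^2$ to high precision, and this is the only other number needed to update a common variance. It can also name the best of exponentially many restarts.

### 3.2 The main issues

Progress on the two sides of $X$ is mutually reinforcing. A direction correlated with $\mu$ improves the labels, and better labels improve the direction. We therefore cap both correlations and show that neither cap is likely to be the first one broken.

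For $\mu$, a change of measure suffices, because a fixed subspace is very unlikely to be correlated with a random vector. The same argument fails for $S$. A light point can be picked by luck with probability $w$, whereas reading it contributes about $c^2n/2$ to the log-likelihood ratio of the true $\theta$.

The remedy is to average over $\theta$ first, and then to take a moment of order $\log m$. This shows that no set of points, of any size, becomes much more likely to be entirely light than it was at the start. A geometric lemma turns this into a bound on the correlation of $1_S$ with $\mathcal U$.

### 3.3 The main result

Let $m\ge3$, and fix the notation

$$\eta=10^{-6},\qquad p=\lceil\ln m\rceil,\qquad B=\frac{\eta\rho^2}{p^2}=\frac{\eta}{p^2c^4n}.$$

**Theorem 1** *Draw $m$ points from the mixture of Section 2, where $c^2n\ge1$ and $w\le1/p$. Consider an algorithm with $b$ bits of advice, at most $Q_E$ E probes and at most $Q_M$ M probes, where*

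$$m\le\frac{\eta B}{w^2},\qquad Q_E\le\frac{\eta}{p^2c^2},\qquad Q_M\le\frac{\eta B}{p^2w}.$$

*With probability at least $1-6p\,2^b e^{-B/700}$,*

$$\|P_{\mathcal V}\,\mu\|^2\le 1/p\qquad\text{and}\qquad\|P_{\mathcal U}1_S\|^2\le B. \tag{1}$$

*In that event every reported center $v$ has $\|v-\mu\|^2\ge c^2n-1$, and every reported cluster $I$ has $|I\cap S|\le\sqrt{B|I|}$.*

Answering $v=0$ gives squared error $c^2n$, so the algorithm has learned almost nothing about where the light cluster lies. The next statement specializes this to the parameters of the two-round theorem.

**Corollary 2** *Let $n$ be large, let $n^{-1/2}\ln n\le c\le n^{-1/4}/\ln^3n$, and set*

$$k=\lceil\sqrt n\ln^2n\rceil,\qquad m=\lceil2^{18}c^{-4}\rceil.$$

*There is a distribution over $c$-separated mixtures of $k$ unit-variance Gaussians, with $w_{min}\ge1/(2k)$, that has the following property. For every $t$-round variant with $l$ centers such that*

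$$(t+1)\,l\le \eta\rho\sqrt n/p^2,$$

*with probability $1-e^{-\Omega(\rho^2/\log^2n)}$, at least $k-1$ true centers are at distance at least $\sqrt{c^2n-1}$ from every reported center. This remains true with $o(\rho^2/\log^2n)$ bits of advice.*

*In particular, if $l=O(k\log k)$, then $\Omega(\rho/\log^5n)$ rounds are necessary.*

For this $l$ we have $m\ge4l^2$. Thus every hypothesis of Theorem 1 of Dasgupta and Schulman holds except the positivity of their exponent $\alpha$, which satisfies $n^{-\alpha}=30\rho$. When $\alpha$ is a positive constant, two rounds suffice. When it is a negative constant in our range, $\tilde\Omega(n^{|\alpha|})$ rounds are needed.

None of the three limits in Theorem 1 can be relaxed by more than logarithmic factors.

**Theorem 3** *There is a constant $C$ with the following property. Suppose that $\rho\ge1$ and $c^2n\ge C\ln m$ in the mixture of Section 2. Then $S$ can be found exactly, with probability $1-O(1/m)$:*

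*(a) with two probes of each kind, if $mw^2\ge C\rho^2\ln m$;*

*(b) with $O(c^{-2}\ln m)$ E probes and no M probes, if $mw\ge8c^{-2}$;*

*(c) with $O(\rho^2w^{-1}\ln m)$ M probes and two E probes, if $mw\ge20C\rho^2\ln m$.*

*These counts exclude the final report.*

Up to its constant, the condition in (b) says that the empirical mean of the light cluster is a better estimate of $\mu$ than $0$ is. In that regime, the number of probes required drops from $\tilde\Theta(c^{-2})$ to a constant as $m$ crosses a polylogarithmic window around $\rho^2/w^2$.

Sections 4 to 7 prove Theorem 1. We may assume that the algorithm is deterministic and has no advice: fix its randomness, and take a union bound over the $2^b$ advice strings.

## 4 A simpler oracle

By linearity, we may assume that each probe is a unit vector orthogonal to the earlier probes of its kind. The first step is to remove the dependence caused by reusing the data.

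**Lemma 4** *The algorithm can be simulated, with the same joint distribution of $(\theta,\mathcal U,\mathcal V)$, using an oracle that answers an E probe $v$ by $\langle\mu,v\rangle1_S+g$ and an M probe $u$ by $\langle1_S,u\rangle\mu+g$. Here $g$ is a fresh standard Gaussian vector each time.*

*Proof.* Fix $\theta$, and let $\mathcal U,\mathcal V$ be the spans so far. We claim that, given the past answers, $Z'=P_{\mathcal U^\perp}ZP_{\mathcal V^\perp}$ is a standard Gaussian element of $\mathcal U^\perp\otimes\mathcal V^\perp$. This holds at the start.

Consider a new E probe $v\perp\mathcal V$. The component $P_{\mathcal U}Xv$ of its answer is determined by the earlier M probes and their answers. The other component is

$$P_{\mathcal U^\perp}Xv=\langle\mu,v\rangle P_{\mathcal U^\perp}1_S+Z'v .$$

The vector $Z'v$ is standard Gaussian on $\mathcal U^\perp$, so this component can be simulated by projecting the new oracle's answer. Moreover, $Z'v$ is independent of the restriction of $Z'$ to vectors orthogonal to $v$, which preserves the claim. M probes are symmetric. ∎

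Next we *cap* this oracle. It answers as in Lemma 4 as long as the spans, including the current probe, satisfy (1). After that it returns only the noise $g$. The two oracles agree until a probe violates (1), so the probability of a violation is the same for both. From now on we use the capped oracle.

Its $t$-th answer is $y_t=d_t(\theta)+g_t$. Here $d_t(\theta)=a_t1_S$ for an E probe, and $d_t(\theta)=b_t\mu$ for an M probe. The scalars $a_t$ and $b_t$ are determined by $\theta$ and the earlier answers. By orthonormality and the cap, for *every* $\theta$ and *every* sequence of answers,

$$\sum_ta_t^2\le1/p,\qquad\sum_tb_t^2\le B. \tag{2}$$

Let $\mathbf P_\theta$ be the distribution of the answers given $\theta$, and let $\mathbf P_0$ be their distribution when all are pure noise. The likelihood ratio is

$$L_\theta=\frac{d\mathbf P_\theta}{d\mathbf P_0}=\exp\sum_t\Big(\langle d_t(\theta),y_t\rangle-\tfrac12\|d_t(\theta)\|^2\Big).$$

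We will use the following identity, obtained by integrating out one answer at a time. If each vector $f_t$ is determined before the noise $g_t$ is drawn, then

$$\mathbf E\exp\sum_t\Big(\langle f_t,g_t\rangle-\tfrac12\|f_t\|^2\Big)=1. \tag{3}$$

## 5 The E probes

An E probe reveals at most one number about $\mu$, and (2) limits what the M probes reveal. This is enough to control $\mathcal V$.

**Lemma 5** *With the capped oracle, $\mathbf P(\|P_{\mathcal V}\mu\|^2>1/p)\le2e^{-B/10}$.*

*Proof.* Fix $S$, and put $s=\sqrt{|S|}$. Let $\mathbf P'$ be the distribution in which E probes are answered by fresh $N(0,I_m+1_S1_S^T)$ vectors and M probes by pure noise. It does not depend on $\mu$. Write $d\mathbf P_\theta/d\mathbf P'=\Lambda_E\Lambda_M$, separating the factors that come from the two kinds of probe.

The factor for an E probe is the ratio of the densities of $N(a_ts,1)$ and $N(0,1+s^2)$ at some point $y$. By Cauchy–Schwarz,

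$$y^2\le(1+s^2)\big((y-a_ts)^2+a_t^2\big),$$

so this ratio is at most $\sqrt{1+s^2}\,e^{a_t^2/2}$. Hence $\Lambda_E\le(1+m)^{Q_E/2}e^{1/2}$.

Under $\mathbf P_\theta$ we have $\Lambda_M=\exp\sum_t(\langle d_t,g_t\rangle+\frac12\|d_t\|^2)$, where the sum is over M probes. By (2) and (3), its expectation is at most $e^{Bc^2n}$. Therefore

$$\mathbf E'\big[(d\mathbf P_\theta/d\mathbf P')^2\big]=\mathbf E_\theta[\Lambda_E\Lambda_M]\le(1+m)^{Q_E/2}\,e^{1/2+Bc^2n}.$$

Under $\mathbf P'$, the space $\mathcal V$ is independent of $\mu$. Recall that $\mathbf Ee^{\langle z,\mu\rangle}\le e^{c^2\|z\|^2/2}$ for every $z$. For fixed $\mathcal V$ and a standard Gaussian vector $g$, this gives

$$\mathbf E\,e^{\|P_{\mathcal V}\mu\|^2/(4c^2)}=\mathbf E\,e^{\langle P_{\mathcal V}g,\mu\rangle/(c\sqrt2)}\le\mathbf E\,e^{\|P_{\mathcal V}g\|^2/4}\le2^{Q_E/2}.$$

Put $\lambda=1/(pc^2)$. By Markov's inequality, the event in the lemma has probability at most $2^{Q_E/2}e^{-\lambda/4}$ under $\mathbf P'$. Cauchy–Schwarz, applied jointly to $\mu$ and the answers, now yields

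$$\mathbf P(\|P_{\mathcal V}\mu\|^2>1/p)^2\le(2+2m)^{Q_E/2}\exp\big(\tfrac12+Bc^2n-\tfrac\lambda4\big).$$

Here $(2+2m)^{Q_E/2}\le m^{Q_E}\le e^{\eta\lambda}$ and $Bc^2n\le\eta\lambda$. The probability is thus at most $2e^{-\lambda/10}$. Finally, $\lambda\ge Bc^2n\ge B$. ∎

## 6 What the answers reveal about the labels

Call a finite measure $\nu$ on subsets of $[m]$ *$\omega$-spread* if

$$\nu\{S:S\supseteq T\}\le\omega^{|T|}\qquad\text{for every }T\subseteq[m],$$

including the empty set. The notion comes from the study of thresholds in random structures (Talagrand, 2010; Frankston et al., 2021). The prior distribution of $S$ is $w$-spread. We show that the unnormalized posterior is nearly so.

**Lemma 6** *For each sequence of answers, define $\nu(\mathcal F)=\mathbf E[L_\theta\,1\{S\in\mathcal F\}]$, where the expectation is over the prior on $\theta$. There is a positive function $W$ of the answers such that $\nu/W$ is $e^2w$-spread and*

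$$\mathbf E_0W\le e^{5\eta B+1}.$$

*Proof.* First take any $p$ parameter values $\theta_j=(S_j,\mu_j)$, and put $f_t=\sum_jd_t(\theta_j)$. Expanding $\|f_t\|^2$ shows that

$$\prod_jL_{\theta_j}=\exp\sum_t\Big(\langle f_t,y_t\rangle-\tfrac12\|f_t\|^2\Big)\cdot\exp\sum_{i<j}\sum_t\langle d_t(\theta_i),d_t(\theta_j)\rangle .$$

By (2) and Cauchy–Schwarz, the last sum over $t$ is at most $|S_i\cap S_j|/p+B|\langle\mu_i,\mu_j\rangle|$, whatever the answers are. So (3) gives

$$\mathbf E_0\prod_jL_{\theta_j}\le\exp\sum_{i<j}\Big(\frac{|S_i\cap S_j|}{p}+B\,|\langle\mu_i,\mu_j\rangle|\Big). \tag{4}$$

The algorithm no longer appears on the right.

For $T\subseteq[m]$, let $W_T$ be the average of $L_\theta$ over the prior conditioned on $S\supseteq T$. We bound $\mathbf E_0W_T^p$ by averaging (4) over independent $\theta_j$ drawn from this conditioned prior. The sets and the centers are independent, so we treat them separately.

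*The sets.* Let $N_x$ be the number of sets $S_j$ that contain $x$. The $N_x$ are independent, and $\sum_{i<j}|S_i\cap S_j|=\sum_x\binom{N_x}2$. An index $x\in T$ contributes a factor of at most $e^{p/2}$.

For $x\notin T$, the count $N=N_x$ is Binomial$(p,w)$. Use $e^y\le1+ye^y$, the bound $\binom N2/p\le N/2$, and $pw\le1$:

$$\mathbf E\,e^{\binom N2/p}\le1+\frac1p\,\mathbf E\Big[\binom N2e^{N/2}\Big]=1+\frac1p\binom p2ew^2\big(1-w+w\sqrt e\big)^{p-2}\le1+4pw^2 .$$

The sets therefore contribute at most $\exp(p|T|/2+4pmw^2)$.

*The centers.* For fixed $i$, the variables $\langle\mu_i,\mu_j\rangle$ with $j>i$ are independent. Each is distributed as $\xi$, a sum of $n$ independent signs multiplied by $c^2$. We have

$$\mathbf E\,e^{pB|\xi|}\le2e^{p^2B^2c^4n/2}=2e^{\eta B/2}.$$

Hölder's inequality over the $p$ values of $i$ gives

$$\mathbf E\exp\Big(B\sum_{i<j}|\langle\mu_i,\mu_j\rangle|\Big)\le\prod_{i=1}^p\big(\mathbf E\,e^{pB|\xi|}\big)^{(p-i)/p}\le\big(2e^{\eta B/2}\big)^{p/2}.$$

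Since $mw^2\le\eta B$, the two estimates combine to

$$\mathbf E_0W_T^p\le\exp\big(p\,(|T|/2+5\eta B+1/2)\big).$$

Now put $W=\max_Te^{-2|T|}W_T$. Then

$$\nu\{S:S\supseteq T\}=w^{|T|}W_T\le W(e^2w)^{|T|},$$

as required. Bounding the maximum by a sum, and using $e^p\ge m$, we get

$$\mathbf E_0W^p\le e^{p(5\eta B+1/2)}\big(1+e^{-3p/2}\big)^m\le e^{p(5\eta B+1/2)+1}.$$

Take $p$-th roots and recall that $p\ge2$. ∎

## 7 The M probes

It remains to show that a spread set cannot line up with a subspace of low dimension. Spreadness gives only upper bounds on probabilities, so the proof cannot rely on cancellation. Instead we count, at each scale, the elements of $S$ on which a vector of the subspace is large. To do this for all vectors at once, we use Gaussian smoothing in the manner of Catoni and Giulini (2017).

**Lemma 7** *Let $\nu$ be $\omega$-spread, and let $\mathcal U\subseteq\mathbb{R}^m$ be a subspace of dimension at most $Q$, where $Q>0$. For every $K>0$,*

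$$\nu\Big\{S:\ \|P_{\mathcal U}1_S\|>34\,\omega\sqrt m+8p\sqrt{\omega Q}+13\sqrt K\Big\}\le(p+1)e^{-K}.$$

*Proof.* For any $I\subseteq[m]$,

$$\int e^{|S\cap I|}\,d\nu=\sum_{T\subseteq I}(e-1)^{|T|}\,\nu\{S:S\supseteq T\}\le e^{2\omega|I|}. \tag{5}$$

Taking $I=[m]$ shows that $|S|\le2\omega m+K$ outside a family of measure at most $e^{-K}$.

Fix a scale $R>0$, and put $s^2=R/(2\sqrt{\omega Q})$. For $z\in\mathcal U$, let $I(z)=\{i:|z_i|\ge1\}$, so that $|I(z)|\le\|z\|^2$. Define

$$F_S(z)=|S\cap I(z)|-2\omega\|z\|^2,$$

and let $\pi$ be the distribution $N(0,s^2P_{\mathcal U})$. By (5), $\int\mathbf E_\pi e^{F_S}\,d\nu\le1$. Hence $\mathbf E_\pi e^{F_S}\le e^K$ outside a family of measure at most $e^{-K}$.

Take such an $S$ and any unit vector $x\in\mathcal U$. Let $\pi'$ be $N(Rx,s^2P_{\mathcal U})$, whose relative entropy with respect to $\pi$ is $R^2/(2s^2)$. Jensen's inequality gives

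$$\mathbf E_{\pi'}F_S\le\ln\mathbf E_\pi e^{F_S}+\frac{R^2}{2s^2}\le K+\frac{R^2}{2s^2}.$$

Let $h(R)$ be the number of $i\in S$ with $|x_i|\ge1/R$. Under $\pi'$, each of these indices lies in $I(z)$ with probability at least $1/2$. Also, $\mathbf E_{\pi'}\|z\|^2\le R^2+s^2Q$. It follows that

$$h(R)\le2K+4\omega R^2+4\omega s^2Q+R^2/s^2=2K+4\omega R^2+4R\sqrt{\omega Q}.$$

Since $x$ is a unit vector, we also have $h(R)\le R^2$. Thus

$$\frac{2h(R)}R\le\min\Big(\frac{4K}R,\,2R\Big)+8\omega R+8\sqrt{\omega Q}. \tag{6}$$

Apply this at the scales $R=2,4,\dots,2^J$, where $J=\lceil\log_2\sqrt m\rceil\le p$. The excluded families have total measure at most $(p+1)e^{-K}$. For every remaining $S$ and every unit vector $x\in\mathcal U$, grouping the coordinates by size gives

$$\langle x,1_S\rangle\le\sum_R\frac{2h(R)}R+\frac{|S|}{\sqrt m}.$$

Summed over $R$, the three terms of (6) contribute at most $8\sqrt{2K}$, $32\omega\sqrt m$ and $8p\sqrt{\omega Q}$ respectively. Finally,

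$$\frac{|S|}{\sqrt m}\le2\omega\sqrt m+\frac{\min(K,m)}{\sqrt m}\le2\omega\sqrt m+\sqrt K .$$

Add these bounds and maximize over $x$. ∎

*Proof of Theorem 1.* Fix a sequence of answers. It determines $\mathcal U$, $\nu$ and $W$. Apply Lemma 7 to $\nu/W$, with

$$\omega=e^2w,\qquad Q=\frac{\eta B}{p^2w},\qquad K=\frac B{676}.$$

Since $mw^2\le\eta B$, the threshold in that lemma is at most

$$252\sqrt{\eta B}+22\sqrt{\eta B}+\tfrac12\sqrt B<\sqrt B.$$

By Lemma 6, for the capped oracle,

$$\begin{aligned}\mathbf P\big(\|P_{\mathcal U}1_S\|^2>B\big)&=\mathbf E_0\,\nu\{S:\|P_{\mathcal U}1_S\|^2>B\}\\&\le(p+1)e^{-B/676}\,\mathbf E_0W\ \le\ e(p+1)e^{-B/700}.\end{aligned}$$

Adding the bound of Lemma 5 gives at most $6p\,e^{-B/700}$. By Section 4, this also bounds the probability that the original algorithm violates (1).

If (1) holds, a reported center $v$ satisfies $\langle v,\mu\rangle\le\|v\|$. Hence $\|v-\mu\|^2\ge\|v\|^2-2\|v\|+c^2n\ge c^2n-1$. A reported cluster satisfies $|I\cap S|=\langle1_I,1_S\rangle\le\sqrt{B|I|}$. ∎

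## 8 The case of many clusters

Adding more light clusters does not make any one of them easier to find.

*Proof of Corollary 2.* Put a Gaussian of weight $1/2$ at the origin. Add $k-1$ light Gaussians, each of weight $1/(2k-2)$, with independent centers uniform in $\{-c,c\}^n$. By Hoeffding's inequality, two such centers differ in at least $n/4$ coordinates except with probability $e^{-n/8}$. So the mixture is $c$-separated except with probability $k^2e^{-n/8}$. We condition on this event at the end, which at most doubles the probability of any other event.

Fix one light Gaussian. The data can be generated as follows. Start from the mixture of Section 2 with $w=1/k$, and choose the other $k-2$ light centers privately. Then replace each point, independently with probability $(k-2)/(2k-2)$, by a draw from a random one of those $k-2$ Gaussians. This produces the stated weights.

The replaced rows are known to the simulator, so each probe of the new matrix costs one probe of the old. An E probe uses the same vector in both.

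Now we check the hypotheses of Theorem 1. We have $\rho\ge\ln^6n$, $p=\Theta(\log n)$ and $B=\Theta(\rho^2/\log^2n)$. For large $n$, it follows that $c^2n\ge1$, that $w\le1/p$, and that

$$mw^2=O(\rho^2/\log^4n)\le\eta B.$$

The allowance of E probes is exactly $\eta\rho\sqrt n/p^2$. The allowance of M probes is $\Theta(\rho^2\sqrt n/p^2)$, which is larger.

Apply the theorem and take a union bound over the light Gaussians. The exceptional probability is at most $6pk\,2^be^{-B/700}=e^{-\Omega(\rho^2/\log^2n)}$. The last assertion follows because $k\log k=O(\sqrt n\log^3n)$. ∎

The same check shows that the bound on $(t+1)l$ already holds for two Gaussians, of weights $1-1/k$ and $1/k$. For that mixture, Theorem 3(b) matches it up to logarithmic factors.

## 9 Matching algorithms

*Proof of Theorem 3.* Split the data into two nearly equal halves. It is enough to compute, from one half, a nonzero vector $v$ with

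$$\langle v,\mu\rangle\ge8\sqrt{\ln m}\,\|v\|. \tag{7}$$

The other half is independent of $v$. Probing $v/\|v\|$ and thresholding at $4\sqrt{\ln m}$ therefore labels all of it correctly, with probability $1-O(1/m)$. We then exchange the halves.

Take $C$ large. Every estimate below holds with probability $1-O(1/m)$. Since $\rho\ge1$, we have $c\le1$ and $c^{-2}\ge c^2n\ge C\ln m$. So $mw\ge C\ln m$ in all three cases, and by a Chernoff bound each half has at least $mw/4$ light points.

(a) Let $v$ be the sum of the half, let $r$ be its number of light points, and put $D=c\sqrt n$. Gaussian tail bounds give

$$\langle v,\mu\rangle\ge rD^2-2D\sqrt{m\ln m},\qquad\|v\|\le rD+2\sqrt{mn}.$$

The hypothesis gives $r^2D^4/(mn)\ge(C/16)\ln m$. As $D^2\le n$, the first bound is at least $rD^2/2$. Hence

$$\frac{\langle v,\mu\rangle}{\|v\|}\ge\frac14\min\Big(D,\ \frac{rD^2}{2\sqrt{mn}}\Big),$$

which implies (7).

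(b), (c) Put $q=\lceil Cc^{-2}\ln m\rceil$ in case (b), and $q=n$ in case (c). Let $D=c\sqrt q$ and $h=\lceil C\ln m/(c^4q)\rceil$. Then

$$D^2\ge C\ln m,\qquad q/h\le D^4/(C\ln m). \tag{8}$$

In case (b), read the first $q$ coordinates of the half using E probes; here $h\le2c^{-2}$. In case (c), read $\lceil2h/w\rceil$ of its points using M probes. Either way, we know $q$ coordinates of a collection of points, at least $h$ of which are light. Work in these coordinates.

Let $\bar z_I$ be the average noise vector over a set $I$ of $h$ points. Chi-squared and Gaussian tail bounds, with a union bound over at most $m^h$ sets, show that for all $I$,

$$\big|\|\bar z_I\|^2-q/h\big|\le2\sqrt{3q\ln m/h}+6\ln m,\qquad|\langle\bar z_I,\mu\rangle|\le D\sqrt{6\ln m}.$$

By (8), both bounds are at most $D^2/20$. If a fraction $f$ of $I$ is light, the average of its points therefore has squared length $f^2D^2+q/h\pm0.15D^2$.

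Let $v$ be the longest of these averages, found by exhaustive search. Comparison with an entirely light set shows that it has $f^2\ge0.7$. Consequently $\langle v,\mu\rangle\ge0.75D^2$, while (8) gives $\|v\|^2\le2.15D^4/(C\ln m)$. This implies (7). ∎

## 10 Concluding remarks

At the sample size of the two-round theorem, the exponent $1/4$ cannot be lowered by any method that uses $O(k\log k)$ centers and $n^{o(1)}$ rounds of E and M probes. Theorem 3 shows three ways past the barrier on our example: a larger sample, a projection of larger dimension, or many more seeds. The last two use exponential time, and we make no claim that they can be made efficient.

Two questions remain open. First, our mixtures contain one heavy cluster, among whose points the light clusters hide. We expect the same bound for $k$ clusters of exactly equal weight, but the reduction in Section 8 does not give it.

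Second, EM with a separate variance for each cluster uses the norm of every data point, and EM with full covariances uses still more quadratic information. Neither is covered by our probes. The norms alone seem unlikely to help, since a light point's squared norm is shifted by only $O(1/\rho)$ standard deviations. Conditioning on them, however, destroys the Gaussian structure used in Lemma 4.
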